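\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title{Finiteness Preserving Semidefinite Relaxations of Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly nonnegative relaxation of a quadratic program can be unbounded even though the program has a finite optimal value. We determine the worst-case cost of removing this defect. We call a semidefinite relaxation of a nonempty polyhedron $\{x\in\R^n: Ax=b,\ x\ge0\}$ finiteness preserving if it gives a finite lower bound for every quadratic function that is bounded below on the polyhedron. The relaxation may depend on the polyhedron, but not on the objective function. The answer is governed by the dimension $r$ of the recession cone. If $r\le2$, the doubly nonnegative relaxation is finiteness preserving. If $r=3$, it need not be, but some relaxation of size $O(n^3)$ is. If $r=4$, a finiteness preserving relaxation always exists, and its smallest size is $2^{\Theta(n)}$ in the worst case, although boundedness can be decided in polynomial time. If $r\ge5$, no such relaxation exists. We also show that four variables are necessary and sufficient for a finite quadratic program to have an unbounded doubly nonnegative relaxation.
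\end{abstract}

\section{Introduction}\label{intro}

We consider quadratic programs in standard form,
\[
(QP)\qquad \ell^*=\inf\,\{q(x): x\in S\},
\]
where
\begin{equation}\label{def_q}
q(x)=x^TQx+2c^Tx,\qquad S=\{x\in\R^n: Ax=b,\ x\ge0\}.
\end{equation}
Here $Q\in\R^{n\times n}$ is symmetric, $c\in\R^n$, $A\in\R^{m\times n}$, and $b\in\R^m$. We assume throughout that $S\ne\emptyset$. The recession cone of $S$ and its dimension are denoted by
\[
L=\{d\in\R^n: Ad=0,\ d\ge0\},\qquad r=\dim L.
\]

Y{\i}ld{\i}r{\i}m~\cite{Y20} studied a family of convex relaxations that are feasible precisely when (QP) is feasible. Its best-known tractable member is the doubly nonnegative relaxation, which yields a finite bound whenever $S$ is bounded~\cite{KKT16}. For unbounded $S$ this can fail: for each $n\ge5$, there are instances with a finite optimal value and an unbounded doubly nonnegative relaxation~\cite[Proposition~5.5]{Y20}.

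We ask whether a different semidefinite relaxation can avoid this failure, and how large it has to be. We call a relaxation of $S$ \emph{finiteness preserving} if its optimal value is finite for every $(Q,c)$ such that $\ell^*$ is finite. Nothing is required of the quality of the bound. The relaxation may depend on $S$ in any way and may use any number of auxiliary variables, but it may not depend on $(Q,c)$. Its size is the order of its linear matrix inequality. We establish the following results.

\begin{enumerate}
\item If $r\le2$, the doubly nonnegative relaxation is finiteness preserving (Proposition~\ref{dnn}). It can fail to be so for $r=3$. It also fails for $S=\R^4_+$, and $n=4$ is the smallest number of variables for which a failure occurs (Examples~\ref{ex3} and~\ref{ex4}).

\item If $r=3$, then $S$ has a finiteness preserving semidefinite relaxation of size $O(n^3)$. If $r=4$, it has one of size $2^{O(n)}$ (Proposition~\ref{upper}).

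\item For every sufficiently large $n$, there is a polyhedron $S\subseteq\R^n$ with $r=4$ such that every finiteness preserving semidefinite relaxation of $S$ has size $2^{\Omega(n)}$ (Proposition~\ref{main}). This is our main result.

\item If $r\ge5$, then $S$ has no finiteness preserving semidefinite relaxation of any size (Proposition~\ref{five}).
\end{enumerate}

For each fixed $r$, one can decide in polynomial time whether $\ell^*$ is finite (see Section~\ref{prelim}). The last two results are therefore limitations of semidefinite relaxations, and do not reflect the hardness of the underlying question.

We now place these results in context. Eaves~\cite{Eaves71} characterized the unbounded instances of (QP). The copositive relaxation is exact by a theorem of Burer~\cite{Burer09}, so it is finiteness preserving, but it is intractable. Unboundedness of particular linear and semidefinite relaxations is examined in~\cite{Y20,QY23,Y25}. The closest earlier result about arbitrary semidefinite formulations is due to Bodirsky, Kummer, and Thom~\cite{BKT}. Answering a question of Scheiderer~\cite{Sch18}, they proved that the copositive cone of order at least five is not semidefinite representable. Our fourth result is an adaptation of their theorem. We also borrow from them the use of Hahn series and of maps that rescale monomials. Their obstruction disappears in order four, where the copositive cone is semidefinite representable~\cite{Dia62}. Our third result shows that a quantitative obstruction takes its place.

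Superpolynomial lower bounds on the size of semidefinite relaxations go back to Lee, Raghavendra, and Steurer~\cite{LRS15}. Exponential bounds were obtained recently for constraint satisfaction problems~\cite{KL26} and for the perfect matching polytope~\cite{OAI26}. Those results concern exact or approximate optimal values over polytopes, where finiteness is not an issue, and we do not use them. Instead, we show that a small finiteness preserving relaxation solves a Riesz interpolation problem by a matrix of small ordinary rank. We then construct an interpolation problem all of whose solutions have exponential rank. This step uses a dual polynomial and a selection among copies of each variable, as in Sherstov's pattern matrix method~\cite{She11}, together with conservation constraints on an expander, as in~\cite{Urq87}.

Section~\ref{prelim} contains definitions and basic facts. Section~\ref{sec_dnn} treats the doubly nonnegative relaxation. The relaxations for $r=3$ and $r=4$ are constructed in Section~\ref{sec_upper}, and the lower bounds are proved in Section~\ref{sec_lower}. Section~\ref{conc} lists some open questions.

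\subsection{Notation}

The nonnegative and positive orthants are $\R^n_+$ and $\R^n_{++}$. The space of symmetric matrices of order $n$ is $\cS^n$, and the indices of a matrix in $\cS^{n+1}$ start from $0$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the associated norm, and $Y\succeq0$ if $Y$ is positive semidefinite. The cone $\cD^n$ consists of the positive semidefinite matrices of order $n$ with nonnegative entries. A matrix $B$ is copositive if $y^TBy\ge0$ for all $y\ge0$. The vector $[x;y]$ is obtained by stacking $x$ and $y$, and $x\circ y$ is the componentwise product. The unit vectors are $e^1,e^2,\ldots$, and $\alpha^+=\max\{\alpha,0\}$. A form is a homogeneous polynomial, possibly zero.

\section{Preliminaries}\label{prelim}

\subsection{Unbounded Quadratic Programs}

\begin{lemma}[Eaves~\cite{Eaves71}]\label{eaves}
We have $\ell^*>-\infty$ if and only if both of the following conditions hold:
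\begin{enumerate}
\item $d^TQd\ge0$ for all $d\in L$;
\item $(Qx+c)^Td\ge0$ for all $x\in S$ and all $d\in L$ with $d^TQd=0$.
\end{enumerate}
\end{lemma}

For fixed $r$ and rational data, these conditions can be tested in polynomial time. Triangulate $L$ and consider each simplicial cone, with generator matrix $U\in\R^{n\times r}$. The first condition says that the matrix $B=U^TQU$, of fixed order, is copositive. In that case, the zeros of $y^TBy$ in $\R^r_+$ form the union, over $J\subseteq\{1,\ldots,r\}$, of the cones
\[
\{y\ge0: y_j=0\ (j\notin J),\ (By)_j=0\ (j\in J)\}.
\]
The second condition then requires one linear program for each extreme ray of these cones.

We use two classical facts. Every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix~\cite{Dia62}. The Horn form
\[
H(w)=(w_1+w_2+w_3+w_4+w_5)^2-4(w_1w_2+w_2w_3+w_3w_4+w_4w_5+w_5w_1)
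\]
is nonnegative on $\R^5_+$~\cite{HN63}.

\subsection{Semidefinite Relaxations}

A \emph{semidefinite relaxation of $S$ of size $N$} is a set
\begin{equation}\label{def_F}
\cF=\{\Pi(\xi):\cM(\xi)\succeq0\}\subseteq\cS^{n+1}
\end{equation}
that contains $[1;x][1;x]^T$ for every $x\in S$. Here $\xi$ ranges over a finite-dimensional real vector space, and $\Pi$ and $\cM$ are affine maps into $\cS^{n+1}$ and $\cS^N$, respectively. In this model, linear equations are free, each linear inequality adds one to the size, and the orders of several matrix inequalities add up. The resulting lower bound on $\ell^*$ is
\[
\ell_\cF=\inf\{\langle\widehat Q,Y\rangle:Y\in\cF\},\qquad
\widehat Q=\begin{bmatrix}0&c^T\\ c&Q\end{bmatrix}.
\]
We say that $\cF$ is \emph{finiteness preserving} if, for every $(Q,c)$, $\ell^*>-\infty$ implies $\ell_\cF>-\infty$.

The doubly nonnegative relaxation, which has size $O(n^2)$, is
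\[
\cD(S)=\{Y\in\cD^{n+1}:Y_{00}=1,\ [\,b\ \ {-A}\,]\,Y=0\}.
\]
Since $Y\succeq0$, this is equivalent to the formulation in~\cite{Y20}. A polynomial $[1;x]^TG[1;x]$, where $G\in\cS^{n+1}$, will be called \emph{certified on $S$} if $\langle G,Y\rangle$ is bounded below on $\cD(S)$.

\begin{lemma}\label{cert}
The polynomials that are certified on $S$ form a convex cone. This cone contains the constants, the squares of affine functions, the products of two affine functions that are nonnegative on $S$, and all linear combinations of products of two affine functions that are bounded on $S$.
\end{lemma}

\begin{proof}
Only the last two classes need an argument. If $u^T[1;x]\ge0$ on $S$, then Farkas' lemma gives $u=\bar u+[\,b\ \ {-A}\,]^Ty$ for some $\bar u\ge0$ and some $y$. For two such vectors $u,v$ and any $Y\in\cD(S)$, we obtain $u^TYv=\bar u^TY\bar v\ge0$. If $f$ and $g$ are affine and $|f|,|g|\le\beta$ on $S$, then
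\[
fg=(f+\beta)(g+\beta)+\beta(\beta-f)+\beta(\beta-g)-3\beta^2
\]
is certified. The same applies to $(-f)g$.
\end{proof}

We write $f\equiv g$ if $f-g$ is a linear combination of products of two affine functions that are bounded on the polyhedron under consideration. In that case, $f$ is certified if and only if $g$ is.

\section{The Doubly Nonnegative Relaxation}\label{sec_dnn}

We first extend the finiteness result of~\cite{KKT16} from $r=0$ to $r\le2$.

\begin{proposition}\label{dnn}
If $r\le2$, then $\cD(S)$ is finiteness preserving.
\end{proposition}

\begin{proof}
Suppose that $\ell^*>-\infty$. Let $v^j$, $1\le j\le r$, generate the extreme rays of $L$. Distinct extreme rays have incomparable supports. Hence there are linear functions $\zeta_j$, each a positive multiple of a coordinate, such that $\zeta_j(v^j)=1$ and $\zeta_j(v^k)=0$ for $k\ne j$. The linear map $\bar x=x-\sum_j\zeta_j(x)v^j$ vanishes on $L$. Since $S$ is the sum of a polytope and $L$, this map is bounded on $S$. Therefore,
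\[
q\equiv\sum_{j,k}B_{jk}\zeta_j\zeta_k+2\sum_j\zeta_jl_j,\qquad
B_{jk}=(v^j)^TQv^k,\quad l_j(x)=(Q\bar x+c)^Tv^j,
\]
where each $l_j$ is bounded on $S$. Define
\[
g_j(x)=(Qx+c)^Tv^j=\sum_kB_{jk}\zeta_k(x)+l_j(x).
\]
By Lemma~\ref{eaves}, $B$ is copositive, and $g_j\ge0$ on $S$ if $B_{jj}=0$. In each case below, the given expression is certified by Lemma~\ref{cert}.

If $r=0$, then $q\equiv0$. If $r=1$, then $q\equiv2\zeta_1g_1$ when $B_{11}=0$, and $q\equiv g_1^2/B_{11}$ otherwise. Let $r=2$, and suppose first that $B$ has a zero diagonal entry, say $B_{11}=0$. Then $B_{12}\ge0$ and
\[
q\equiv\begin{cases}
2\zeta_1g_1+B_{22}(\zeta_2+l_2/B_{22})^2&\text{if }B_{22}>0,\\
2g_1g_2/B_{12}&\text{if }B_{22}=0\text{ and }B_{12}>0,\\
2\zeta_1g_1+2\zeta_2g_2&\text{if }B_{22}=B_{12}=0.
\end{cases}
\]
Otherwise, rescale the generators so that $B_{11}=B_{22}=1$. Then $B_{12}\ge-1$. If $B_{12}>-1$, subtracting $2B_{12}^+\zeta_1\zeta_2$ leaves a positive definite form in $(\zeta_1,\zeta_2)$, and we can complete the squares. If $B_{12}=-1$, then $d=v^1+v^2$ satisfies $d^TQd=0$. Thus $l_1+l_2=g_1+g_2\ge0$ on $S$, and
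\[
q\equiv(\zeta_1-\zeta_2+l_1)^2+2\zeta_2(l_1+l_2).\qedhere
\]
\end{proof}

The next example uses the mechanism of~\cite[Example~5.1]{Y20} to show that the bound on $r$ is sharp.

\begin{example}\label{ex3}
Let $\rho=1/(2\cos(\pi/5))>1/2$, and let $D$ be the circulant matrix with first row $(1,\rho,0,0,\rho)$. Its eigenvalues are $1+2\rho\cos(2\pi j/5)$, $j=0,\ldots,4$, so $D\in\cD^5$ has rank three. Let $S$ be the intersection of $\R^5_+$ with the range of $D$. This range contains the vector of all ones, so $r=3$. For $q=H$, we have $\ell^*=0$ and $\langle Q,D\rangle=5-10\rho<0$. The block diagonal matrix with blocks $1$ and $tD$ belongs to $\cD(S)$ for all $t\ge0$. Hence the relaxation is unbounded.
\end{example}

For $n\le3$, the doubly nonnegative relaxation coincides with the copositive one and is exact~\cite{Dia62,Burer09}. The following example settles the remaining case $n=4$.

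\begin{example}\label{ex4}
Let $S=\R^4_+$ and
\[
q(x)=H(1,x)-1=(x_1-x_2+x_3-x_4)^2+4x_1x_4+2(x_2+x_3-x_1-x_4).
\]
Then $\ell^*=-1$, which is attained at $x^*=(e^1+e^4)/2$. Let $z^j=e^j+e^{j+1}$ for $j=1,2,3$. For $t\ge0$, define
\[
x=t(z^1-z^2+z^3)=t(e^1+e^4),\qquad X=3t^2\sum_{j=1}^3z^j(z^j)^T.
\]
The Cauchy--Schwarz inequality gives $X-xx^T\succeq0$, so $\left[\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right]\in\cD(S)$. Since $\langle Q,X\rangle=0$, the objective function value is $-4t$, and the relaxation is unbounded.
\end{example}

In Example~\ref{ex4}, $Q$ is the sum of a positive semidefinite and a nonnegative matrix. The convex underestimator of~\cite{Y20}, obtained by fixing $x$ in the relaxation, is therefore at least $2c^Tx$ and is finite everywhere. Its value at the global minimizer $x^*$ is $-2<q(x^*)$. Thus the agreement with $q$ at local minimizers, proved for polytopes in~\cite[Proposition~5.3]{Y20}, can fail on an unbounded region even when the underestimator is finite.

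\section{Relaxations for Recession Dimensions Three and Four}\label{sec_upper}

The failures above can be repaired by subdividing the recession cone. Let $T\in\R^{r\times r}$ be the matrix with $(Ty)_i=\sum_{j\ge i}y_j$. It maps $\R^r_+$ onto the cone $\{t:t_1\ge\cdots\ge t_r\ge0\}$.

\begin{lemma}\label{chamber}
Let $r\le4$ and let $B\in\cS^r$ be copositive. Then $T^TBT=B^1+B^2$, where $B^1\succeq0$, $B^2$ is symmetric and nonnegative, and $B^1y=0$ implies $y^TB^2y=0$.
\end{lemma}

\begin{proof}
Write $B=C^1+C^2$ with $C^1\succeq0$ and $C^2$ nonnegative. With $t=Ty$, define $B^1$ and $B^2$ by
\begin{align*}
y^TB^1y&=t^TC^1t+\sum_{i,j}C^2_{ij}\,t_{\max\{i,j\}}^2,\\
y^TB^2y&=\sum_{i,j}C^2_{ij}\,t_{\max\{i,j\}}\bigl(t_{\min\{i,j\}}-t_{\max\{i,j\}}\bigr).
\end{align*}
The two forms add up to $t^TBt$. The first is positive semidefinite, and the second has nonnegative coefficients in $y$. If $B^1y=0$, then $t_{\max\{i,j\}}=0$ whenever $C^2_{ij}>0$, so the second form vanishes.
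\end{proof}

\begin{proposition}\label{upper}
If $r=3$, then $S$ has a finiteness preserving semidefinite relaxation of size $O(n^3)$. If $r=4$, it has one of size $O(n\nu^2)$, where $\nu\le2^n$ is the number of vertices of $S$.
\end{proposition}

\begin{proof}
We first write $S=\{Gp:p\in P\}+L$, where $P\subseteq\R^k_+$ is a polytope in standard form. If $r=3$, let $P$ be $\{x\in S:\sum_jx_j\le\rho\}$ with a slack variable appended, where $\rho$ is so large that no vertex of $S$ is cut off. Then $k=n+1$, and $G$ deletes the slack variable. If $r=4$, let $P$ be the unit simplex in $\R^\nu$, and let the columns of $G$ be the vertices of $S$.

The cone $L$ is generated by a polygon or a three-dimensional polytope with at most $n$ facets. It can therefore be triangulated into $O(n)$ simplicial cones. For each of them and each of the $r!$ orderings of its generators, let $U\in\R^{n\times r}$ list the generators in that order, and let $V=UT$. The resulting $O(n)$ cones $V\R^r_+$ cover $L$.

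Suppose that $\ell^*>-\infty$. We claim that, for each $V$, the polynomial $q(Gp+Vy)$ is certified on $P\times\R^r_+$. By Lemma~\ref{eaves}, $U^TQU$ is copositive. Write $V^TQV=B^1+B^2$ as in Lemma~\ref{chamber}, and let
\[
l(p)=V^T(QGp+c),\qquad Z=\{y\in\R^r_+:B^1y=0\}.
\]
For $y\in Z$, we have $(Vy)^TQ(Vy)=0$. By Lemma~\ref{eaves}, $l(p)$ lies in the dual cone $Z^*=\R^r_++\operatorname{range}(B^1)$ for every $p\in P$. We next obtain a representation
\begin{equation}\label{rep}
l(p)=\sum_ig_i(p)\,\eta^i,\qquad p\in P,
\end{equation}
where each $\eta^i\in Z^*$ and each $g_i$ is affine and nonnegative on $P$.

If $P$ is the unit simplex, take $g_i(p)=p_i$ and $\eta^i=l(e^i)$. If $r=3$, then either $Z=\R^3_+$ or $\dim Z\le2$. In both cases $Z$ has linearly independent generators $z^i$. Choose $\eta^i$ such that $(\eta^i)^Tz^j$ is $1$ for $i=j$ and $0$ otherwise. Then $\eta^i\in Z^*$, and $g_i(p)=(z^i)^Tl(p)$ is nonnegative on $P$. The remainder $l(p)-\sum_ig_i(p)\eta^i$ is an affine map into $Z^\perp\subseteq Z^*$. It is thus a combination of vectors in $Z^*$ with the nonnegative coefficients $1,p_1,\ldots,p_k$. This proves~\eqref{rep}.

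Choose $u^i$ with $\eta^i-B^1u^i\ge0$, and let $u(p)=\sum_ig_i(p)u^i$. Then $l(p)-B^1u(p)\ge0$ on $P$, and
\[
q(Gp+Vy)\equiv(y+u(p))^TB^1(y+u(p))+y^TB^2y+2y^T\bigl(l(p)-B^1u(p)\bigr).
\]
The claim follows from Lemma~\ref{cert}.

Let $\mathcal C$ be the cone defined by all the constraints of $\cD(P\times\R^r_+)$ except $Y_{00}=1$. Define
\[
\cF=\Bigl\{\sum_VE_VY^VE_V^T:\ Y^V\in\mathcal C,\ \sum_VY^V_{00}=1\Bigr\},\qquad
E_V=\begin{bmatrix}1&0&0\\0&G&V\end{bmatrix}.
\]
Each $x\in S$ equals $Gp+Vy$ for some $V$, $p\in P$, and $y\ge0$. Hence $\cF$ is a semidefinite relaxation of $S$, of size $O(nk^2)$. By the claim, there is $\mu\in\R$ such that
\[
\langle\widehat Q,E_VYE_V^T\rangle\ge\mu Y_{00}\qquad\text{for all $V$ and all }Y\in\mathcal C.
\]
This follows by scaling if $Y_{00}>0$. If $Y_{00}=0$, it follows by adding large multiples of $Y$ to a point of $\cD(P\times\R^r_+)$. Therefore, $\ell_\cF\ge\mu$.
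\end{proof}

\section{Lower Bounds}\label{sec_lower}

We now show that the exponential size for $r=4$ cannot be avoided, and that Proposition~\ref{upper} does not extend to $r\ge5$. Both proofs use families of objective functions in which several variables are rescaled by widely different factors.

\subsection{A Limiting Argument}

We begin with the usual factorization argument (see, e.g.,~\cite{GPT13}).

\begin{lemma}\label{dual}
The maps in~\eqref{def_F} can be chosen, without changing $\cF$ or $N$, so that the following holds. Whenever $\ell_\cF>-\infty$, there are $U\in\R^{N\times N}$ and $\mu\in\R$ with
\begin{equation}\label{ident}
\langle\widehat Q,\Pi(\xi)\rangle+\mu=\langle UU^T,\cM(\xi)\rangle\qquad\text{for all }\xi.
\end{equation}
\end{lemma}

\begin{proof}
After reparametrizing the affine hull of $\{\xi:\cM(\xi)\succeq0\}$, we may assume that this set has an interior point $\xi^0$. The kernel of $\cM(\xi^0)$ is then contained in the kernel of every $\cM(\xi)$. Adding the orthogonal projection onto this kernel to $\cM$ leaves the set unchanged and makes $\cM(\xi^0)$ positive definite. Now Slater's condition holds, and strong duality gives~\eqref{ident} with $\mu=-\ell_\cF$.
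\end{proof}

Fix $k\ge1$ and order $\Q^k$ lexicographically. Let $\HH$ be the field of Hahn series $\sum_{\gamma\in\Q^k}c_\gamma t^\gamma$ with real coefficients and well-ordered support. Each coefficient of a product of two series is a finite sum, and the sign of a series is the sign of its lowest-order coefficient. The field $\HH$ is real closed (see~\cite[Section~2]{BKT}). By Tarski's transfer principle, a first-order statement with real parameters that holds over $\R$ also holds over $\HH$.

A series is \emph{finite} if it has no negative exponents, and \emph{infinitesimal} if all its exponents are positive. Taking the coefficient of $t^0$ is a ring homomorphism from the finite series to $\R$. Let $\tau_j=t^{e^j}$ and $\tau=(\tau_1,\ldots,\tau_k)$. Then
\begin{equation}\label{scales}
1/\tau_1\gg1/\tau_2\gg\cdots\gg1/\tau_k\gg1,
\end{equation}
where $\alpha\gg\beta$ means that $\beta/\alpha$ is a positive infinitesimal. We write $S(\HH)=\{x\in\HH^n:Ax=b,\ x\ge0\}$. A \emph{Puiseux polynomial} is a finite real linear combination of the functions $w^\gamma=w_1^{\gamma_1}\cdots w_k^{\gamma_k}$ on $\R^k_{++}$, where $\gamma\in\Q^k$.

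\begin{lemma}\label{limit}
Let $\cF$ be a finiteness preserving semidefinite relaxation of $S$ of size $N$. Let $\Lambda$ and $\Omega$ be finite sets, and let $W\subseteq\R^k_{++}$. For $\lambda\in\Lambda$ and $a\in\R^k_{++}$, let $q_{\lambda,a}$ be a function of the form~\eqref{def_q} that is bounded below on $S$ and whose coefficients are polynomials in $a$. Let $F_{\lambda,\omega}:W\to\R$ be functions such that, for each $s\in\HH$ with $s\ge1$ and each $\omega\in\Omega$, there is $x^\omega\in S(\HH)$ with
\begin{equation}\label{hyp}
q_{\lambda,w\circ\tau}(x^\omega)=s^2F_{\lambda,\omega}(w),\qquad\lambda\in\Lambda,\ w\in W.
\end{equation}
Then there are $N\times N$ matrices $G_{\lambda,\omega}(w)$ of Puiseux polynomials with the following properties:
\begin{enumerate}
\item $F_{\lambda,\omega}(w)=\|G_{\lambda,\omega}(w)\|^2$ for all $w\in W$.
\item For each finite $W'\subseteq W$, the block matrix $[G_{\lambda,\omega}(w)]$, with block rows indexed by $(\lambda,w)\in\Lambda\times W'$ and block columns indexed by $\omega\in\Omega$, has rank at most $N$.
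\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Pi$ and $\cM$ as in Lemma~\ref{dual}. The following statements are first-order and hold over $\R$, so they hold over $\HH$.
\begin{itemize}
\item[(a)] For each $\lambda$ and each $a>0$, there are $U$ and $\mu$ that satisfy~\eqref{ident} for the objective function $q_{\lambda,a}$.
\item[(b)] For each $x\ge0$ with $Ax=b$, there are $\xi$ and an $N\times N$ matrix $V$ with $\Pi(\xi)=[1;x][1;x]^T$ and $\cM(\xi)=VV^T$.
\end{itemize}
Apply (a) with $a=\tau$ to obtain $U_\lambda$ and $\mu_\lambda$. Choose $s\ge1$ such that every $\mu_\lambda/s^2$ is infinitesimal. For this $s$, apply (b) to $x^\omega$ to obtain $\xi^\omega$ and $V_\omega$.

For $w\in\R^k_{++}$, the map
\[
\sigma_w\Bigl(\sum_\gamma c_\gamma t^\gamma\Bigr)=\sum_\gamma c_\gamma w^\gamma t^\gamma
\]
is an automorphism of $\HH$. It fixes $\R$, preserves supports, and sends $\tau$ to $w\circ\tau$. Hence $\sigma_w(U_\lambda)$ and $\sigma_w(\mu_\lambda)$ satisfy~\eqref{ident} for $q_{\lambda,w\circ\tau}$ and all $\xi$ over $\HH$. Substituting $\xi=\xi^\omega$ and using~\eqref{hyp}, we obtain
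\begin{equation}\label{sos}
F_{\lambda,\omega}(w)+\sigma_w(\mu_\lambda)/s^2=\bigl\|\sigma_w(U_\lambda)^T(V_\omega/s)\bigr\|^2,\qquad w\in W.
\end{equation}
Let $G_{\lambda,\omega}(w)$ be the coefficient of $t^0$ in $\sigma_w(U_\lambda)^T(V_\omega/s)$. It equals the finite sum $\sum_\gamma w^\gamma(U_\lambda)_\gamma^T(V_\omega/s)_{-\gamma}$, where the outer subscripts indicate coefficients. Its entries are therefore Puiseux polynomials.

In~\eqref{sos}, the term $\sigma_w(\mu_\lambda)/s^2$ is infinitesimal. It follows that all entries of $\sigma_w(U_\lambda)^T(V_\omega/s)$ are finite for $w\in W$. Taking the coefficient of $t^0$ gives the first property. The block matrix $[\sigma_w(U_\lambda)^T(V_\omega/s)]$ is a product of two matrices over $\HH$ with inner dimension $N$, so its minors of order $N+1$ vanish. Taking the coefficient of $t^0$ in these minors gives the second property.
\end{proof}

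\subsection{Recession Dimension at Least Five}

\begin{proposition}\label{five}
If $r\ge5$, then $S$ has no finiteness preserving semidefinite relaxation.
\end{proposition}

\begin{proof}
Take faces $L_1\subset\cdots\subset L_5$ of $L$ with $\dim L_j=j$, and take $v^j$ in the relative interior of $L_j$. The supports of $v^1,\ldots,v^5$ increase strictly. Hence there are indices $i_1,\ldots,i_5$ with $v^j_{i_j}>0$ and $v^j_{i_l}=0$ for $l>j$. For $a\in\R^5_{++}$, the function
\[
q_a(x)=H(a_1x_{i_1},\ldots,a_5x_{i_5})
\]
is nonnegative on $S$.

Fix $x^0\in S$ and $s\in\HH$ with $s\ge1$. For $x=x^0+\sum_j\alpha_jv^j$, the equations $x_{i_l}=s/\tau_l$ form a triangular system in $\alpha$. Solve it in the order $l=5,\ldots,1$. By~\eqref{scales}, $\alpha_l\tau_l/s$ differs from $1/v^l_{i_l}$ by an infinitesimal, so $\alpha_l>0$. Thus $x\in S(\HH)$, and $q_{w\circ\tau}(x)=s^2H(w)$ for all $w\in\R^5_{++}$.

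If a finiteness preserving relaxation existed, Lemma~\ref{limit}, with singletons $\Lambda$ and $\Omega$, would express $H$ as a sum of squares of Puiseux polynomials. It is known that $H$ has no such expression~\cite[Example~3.4]{BKT}.
\end{proof}

\subsection{Recession Dimension Four: Interpolation}

In four variables, the sums of squares given by Lemma~\ref{limit} do exist, and we exploit the bound on the rank instead. We need two facts about diagonal forms. Let $d$ be a positive integer.

\begin{lemma}\label{fermat}
Let $\Phi(z)=\sum_{j=1}^k\pm z_j^{2d}$, where $k\ge3$ and both signs occur. Then every polynomial that vanishes on $X=\{z\in\R^k_{++}:\Phi(z)=0\}$ is a multiple of $\Phi$.
\end{lemma}

\begin{proof}
The form $\Phi$ is irreducible, since it defines a smooth complex projective hypersurface of positive dimension. Suppose that a polynomial vanishes on $X$ and is not a multiple of $\Phi$. Its resultant with $\Phi$ with respect to $z_1$ is then a nonzero polynomial in $z_2,\ldots,z_k$. This resultant vanishes on the projection of $X$, which is a nonempty open set, a contradiction.
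\end{proof}

\begin{lemma}\label{regular}
Let $\Phi(z)=z_1^{2d}+z_2^{2d}-z_3^{2d}-z_4^{2d}$, and define $X$ as in Lemma~\ref{fermat}. If a Laurent polynomial $g$ satisfies $|g(z)|\le C\|z\|^d$ on $X$ for some $C$, then $g$ agrees on $X$ with a form of degree $d$.
\end{lemma}

\begin{proof}
The set $X$ is invariant under positive scaling. Scaling towards zero and towards infinity shows that each homogeneous component of $g$ of degree other than $d$ vanishes on $X$. Thus $g=R/z^\alpha$ on $X$, where $\alpha$ is a nonnegative integer vector and $R$ is a form of degree $d+\sum_j\alpha_j$. Choose such a representation with $\sum_j\alpha_j$ minimal, and suppose that $\alpha_j>0$ for some $j$.

Consider a zero of $\Phi$ with $z_j=0$ and the other three coordinates positive. It is a limit of points of $X$, along which $g$ is bounded. Hence $R=z^\alpha g$ vanishes at this zero. By Lemma~\ref{fermat} with $k=3$, the restriction of $R$ to $z_j=0$ is a multiple of the restriction of $\Phi$. Therefore, $R=R_1\Phi+z_jR_2$ for some forms $R_1$ and $R_2$. Then $g=R_2/z^{\alpha-e^j}$ on $X$, which contradicts minimality. It follows that $\alpha=0$.
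\end{proof}

\begin{proposition}\label{interp}
Let $P$ be a nonempty polytope in standard form, and let $\Omega\subseteq P$ and $\Lambda$ be finite sets. For $\lambda\in\Lambda$, let $f^2_\lambda,f^3_\lambda,f^4_\lambda$ be affine functions such that
\begin{equation}\label{order}
\max\{0,f^2_\lambda\}\le\min\{f^3_\lambda,f^4_\lambda\}\qquad\text{on }P.
\end{equation}
If $P\times\R^4_+$ has a finiteness preserving semidefinite relaxation of size $N$, then there is a matrix $h\in\R^{\Lambda\times\Omega}$ of rank at most $N^2$ with
\begin{equation}\label{sandwich}
\max\{0,f^2_\lambda(p)\}\le h(\lambda,p)\le\min\{f^3_\lambda(p),f^4_\lambda(p)\},\qquad\lambda\in\Lambda,\ p\in\Omega.
\end{equation}
\end{proposition}

\begin{proof}
For $w\in\R^4$, let
\[
\Delta(w)=w_1+w_2-w_3-w_4,\qquad F_{\lambda,p}(w)=-f^2_\lambda(p)w_2+f^3_\lambda(p)w_3+f^4_\lambda(p)w_4.
\]
For every real number $h$,
\begin{equation}\label{shift}
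F_{\lambda,p}(w)+h\Delta(w)=hw_1+(h-f^2_\lambda(p))w_2+(f^3_\lambda(p)-h)w_3+(f^4_\lambda(p)-h)w_4.
\end{equation}
All four coefficients are nonnegative precisely when $h$ lies in the interval in~\eqref{sandwich}. For $a\in\R^4_{++}$, define
\begin{equation}\label{hard}
q_{\lambda,a}(p,y)=\Delta(a\circ y)^2+F_{\lambda,p}(a\circ y),\qquad(p,y)\in P\times\R^4_+.
\end{equation}
Taking $h=\min\{f^3_\lambda(p),f^4_\lambda(p)\}$ in~\eqref{shift} gives
\[
q_{\lambda,a}(p,y)\ge\Delta(a\circ y)^2-h\Delta(a\circ y)\ge-h^2/4.
\]
Since $P$ is bounded, $q_{\lambda,a}$ is bounded below.

Let $W=\{w\in\R^4_{++}:\Delta(w)=0\}$. For $p\in\Omega$, the point $(p,y)$ with $y_j=s^2/\tau_j$ satisfies~\eqref{hyp}. Let $G_{\lambda,p}(w)$ be the matrices given by Lemma~\ref{limit}. Choose $d$ such that the substitution $w_j=z_j^{2d}$ turns all their entries into Laurent polynomials in $z$. This substitution identifies $W$ with the set $X$ of Lemma~\ref{regular}. On $X$, the first property in Lemma~\ref{limit} bounds each entry by a constant multiple of $\|z\|^d$. By Lemma~\ref{regular}, $G_{\lambda,p}$ agrees on $X$ with a matrix $\widetilde G_{\lambda,p}(z)$ of forms of degree $d$.

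The form $\|\widetilde G_{\lambda,p}(z)\|^2-F_{\lambda,p}(z_1^{2d},\ldots,z_4^{2d})$ has degree $2d$ and vanishes on $X$. By Lemma~\ref{fermat}, there is a real number $h(\lambda,p)$ such that
\[
\|\widetilde G_{\lambda,p}(z)\|^2=F_{\lambda,p}(z_1^{2d},\ldots,z_4^{2d})+h(\lambda,p)\,\Phi(z),\qquad z\in\R^4.
\]
Evaluating at the four unit vectors and using~\eqref{shift}, we obtain~\eqref{sandwich} and
\[
h(\lambda,p)=\|\widetilde G_{\lambda,p}(e^1)\|^2.
\]

It remains to bound the rank. By Lemma~\ref{fermat}, no nonzero form of degree $d$ vanishes on $X$. Hence, on the space of such forms, evaluation at $e^1$ is a fixed linear combination of evaluations at finitely many points of $X$. By the second property in Lemma~\ref{limit}, the block matrix $[\widetilde G_{\lambda,p}(e^1)]_{\lambda,p}$ has rank at most $N$. We can therefore write $\widetilde G_{\lambda,p}(e^1)=\widetilde U_\lambda^T\widetilde V_p$ with $\widetilde U_\lambda,\widetilde V_p\in\R^{N\times N}$. Then $h(\lambda,p)=\langle\widetilde U_\lambda\widetilde U_\lambda^T,\widetilde V_p\widetilde V_p^T\rangle$, so $h$ has rank at most $N^2$.
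\end{proof}

\subsection{Recession Dimension Four: An Exponential Bound}

We now construct a polytope for which every solution of~\eqref{sandwich} has exponential rank. The construction rests on the fact that the total excess of a flow equals its total deficit. Informally, a solution $h$ must report how much of the excess in one set of vertices is matched with deficit in another.

There is a constant $\eta>0$ such that, for every $k\ge1$, there is a cubic graph $(\mathbf V,\mathbf E)$ with $4k$ vertices in which every set $\mathbf U$ of at most $2k$ vertices is joined to its complement by at least $\eta|\mathbf U|$ edges (see, e.g.,~\cite{Bol88}). Fix such a graph, orient its $6k$ edges arbitrarily, and partition $\mathbf V$ into four sets $\mathbf I_1,\mathbf I_2,\mathbf J_1,\mathbf J_2$ of size $k$. Let $M\ge2$ be an integer that will be chosen independently of $k$, and let $K=M^6$.

Each edge $e$ carries $K$ variables $\phi_{e,1},\ldots,\phi_{e,K}\in[0,3M-3]$. A \emph{selection} $\beta\in\{1,\ldots,K\}^{\mathbf E}$ picks one variable on each edge. The net outflow of the selected flow at a vertex $v$ is
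\[
(\partial_\beta\phi)_v=\sum_{e\text{ leaving }v}\phi_{e,\beta_e}-\sum_{e\text{ entering }v}\phi_{e,\beta_e}.
\]
It depends only on the restriction $\beta|v$ of $\beta$ to the three edges at $v$. For each $v$, each of the $K^3$ possible restrictions $\beta|v$, and each integer $j$ with $|j|\le9M$, introduce a variable $u_{v,\beta|v,j}\ge0$. Impose the equations
\begin{equation}\label{polytope}
\sum_ju_{v,\beta|v,j}=1,\qquad\sum_jj\,u_{v,\beta|v,j}=(\partial_\beta\phi)_v.
\end{equation}
After adding slack variables for the upper bounds on $\phi$, we obtain a polytope $P_k$ in standard form with $O(k)$ variables. Each integer vector $\phi$ within the bounds determines a point of $P_k$, in which $u_{v,\beta|v,j}$ is the indicator of $(\partial_\beta\phi)_v=j$. Let $\Omega$ be the set of these points, which we identify with the vectors $\phi$.

Let $\mathbf A$ be the set of $\alpha\in\Z^{\mathbf V}$ with $\sum_v\alpha_v=0$ and $|\alpha_v|\le9M$ for all $v$. Let $\Lambda$ be the set of pairs $\lambda=(\beta,\alpha)$, where $\beta$ is a selection and $\alpha\in\mathbf A$. For such a pair, define the excess and the deficit at $v$ by
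\[
\operatorname{ex}_v=\sum_j(j-\alpha_v)^+u_{v,\beta|v,j},\qquad
\operatorname{de}_v=\sum_j(\alpha_v-j)^+u_{v,\beta|v,j}.
\]
These linear functions are nonnegative on $P_k$. By~\eqref{polytope}, $\sum_v\operatorname{ex}_v=\sum_v\operatorname{de}_v$ on $P_k$. Consequently,
\begin{equation}\label{def_f}
f^3_\lambda=\sum_{v\in\mathbf I_1}\operatorname{ex}_v,\qquad
f^4_\lambda=\sum_{v\in\mathbf J_1}\operatorname{de}_v,\qquad
f^2_\lambda=f^3_\lambda+f^4_\lambda-\sum_{v\in\mathbf V}\operatorname{ex}_v
\end{equation}
satisfy~\eqref{order}. At $\phi\in\Omega$, the excesses and the deficits are the positive and negative parts of $\delta=\partial_\beta\phi-\alpha$.

For $i,j\in\{1,2\}$ and $1\le s\le k$, we say that $\delta\in\{0,\pm1\}^{\mathbf V}$ has \emph{type} $(i,j,s)$ if it has exactly $s$ entries equal to $1$, all in $\mathbf I_i$, and exactly $s$ entries equal to $-1$, all in $\mathbf J_j$. If $\partial_\beta\phi-\alpha$ has type $(i,j,s)$, then~\eqref{sandwich} forces
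\begin{equation}\label{forced}
h((\beta,\alpha),\phi)=\begin{cases}s&\text{if }i=j=1,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $\mu_{i,j,s}$ be the uniform probability distribution on the vectors of type $(i,j,s)$. Define $\psi:\Z^{\mathbf V}\to\R$ and its Fourier transform on $(\R/\Z)^{\mathbf V}$ by
\[
\psi=\sum_{s=1}^k\frac{(-1)^{s-1}}{s}\binom ks\sum_{i,j=1}^2(-1)^{i+j}\mu_{i,j,s},\qquad
\widehat\psi(\theta)=\sum_\delta\psi(\delta)\exp(-2\pi\ii\,\theta^T\delta).
\]
For $t\in\R/\Z$, let $|t|$ denote the distance from $t$ to the nearest integer. For an edge $e$ from $v$ to $v'$, let $\theta_e=\theta_v-\theta_{v'}$. Finally, let $D(\theta)=\sum_{e\in\mathbf E}|\theta_e|$.

\begin{lemma}\label{witness}
For every $\theta$, we have $|\widehat\psi(\theta)|\le4\,(8\pi/\eta)^k\,D(\theta)^k/k!$.
\end{lemma}

\begin{proof}
We first show that $\sum_\delta\psi(\delta)g(\delta)=0$ for every polynomial $g$ of degree at most $k$. On the support of $\psi$, each monomial equals $\prod_{v\in\mathbf T}|\delta_v|$ up to a fixed sign, where $|\mathbf T|\le k$. The expectation of this product under $\mu_{i,j,s}$ is $a_i(s)b_j(s)$. Here $a_i(s)$ is the probability that a random $s$-subset of $\mathbf I_i$ contains $\mathbf T\cap(\mathbf I_1\cup\mathbf I_2)$, and $b_j(s)$ is defined in the same way using $\mathbf J_1$ and $\mathbf J_2$.

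Let $l=|\mathbf T\cap(\mathbf I_1\cup\mathbf I_2)|$. If $l=0$, then $a_1=a_2$. Otherwise, each $a_i(s)$ is either identically zero or $\binom sl/\binom kl$. In all cases, $a_1-a_2$ is a polynomial of degree at most $l$ that vanishes at $s=0$. The analogous statement holds for $b_1-b_2$. Therefore, $R(s)=(a_1-a_2)(b_1-b_2)/s$ is a polynomial of degree less than $k$ with $R(0)=0$. Its $k$th finite difference vanishes, so $\sum_{s=1}^k(-1)^{s-1}\binom ksR(s)=0$, as required.

Next, a uniformly random half of the circle $\R/\Z$ separates $\theta_v$ from $\theta_{v'}$ with probability $2|\theta_v-\theta_{v'}|$. By expansion, the number of vertex pairs separated by any cut is at most $4k/\eta$ times the number of edges in the cut. Taking expectations gives
\[
\sum_{\{v,v'\}}|\theta_v-\theta_{v'}|\le4kD(\theta)/\eta.
\]
Hence some vertex $v_0$ satisfies $\sum_v|\theta_v-\theta_{v_0}|\le2D(\theta)/\eta$.

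Let $\theta'_v\in[-1/2,1/2]$ represent $\theta_v-\theta_{v_0}$. Each $\delta$ in the support of $\psi$ has entries in $\{0,\pm1\}$ that sum to zero. We may therefore replace $\theta$ by $\theta'$ in the definition of $\widehat\psi$, and $2\pi\theta'^T\delta$ has absolute value at most $4\pi D(\theta)/\eta$. In the Taylor expansion of $\exp(-2\pi\ii\,\theta'^T\delta)$, the terms of degree less than $k$ contribute nothing to $\widehat\psi$. The remainder has modulus at most $(4\pi D(\theta)/\eta)^k/k!$. The assertion follows from $\sum_\delta|\psi(\delta)|\le4\cdot2^k$.
\end{proof}

\begin{proposition}\label{rank}
If $M$ is a sufficiently large constant, then, for every $k$, every matrix $h\in\R^{\Lambda\times\Omega}$ that satisfies~\eqref{sandwich} for the functions~\eqref{def_f} has rank at least $\bigl(2^{k-1}/(Mk)\bigr)^2$.
\end{proposition}

\begin{proof}
Let $\rho$ be the rank of $h$, and regard its rows $h_{\beta,\alpha}$ as functions of $\phi$. By~\eqref{sandwich} and~\eqref{def_f}, we have $0\le h\le18Mk$.

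Fix $\beta$ and $\phi$. For each $\delta$ in the support of $\psi$, the vector $\alpha=\partial_\beta\phi-\delta$ belongs to $\mathbf A$. By~\eqref{forced},
\begin{equation}\label{one}
\sum_{\alpha\in\mathbf A}h_{\beta,\alpha}(\phi)\,\psi(\partial_\beta\phi-\alpha)=\sum_{s=1}^k(-1)^{s-1}\binom ks=1.
\end{equation}

Now let $\beta$ be uniformly random. Independently, let the entries of $\phi$ be independent, each distributed as the sum of three independent uniform variables on $\{0,\ldots,M-1\}$. Define
\[
\chi_{\theta,\beta}(\phi)=\exp(2\pi\ii\,\theta^T\partial_\beta\phi)=\prod_{e\in\mathbf E}\exp(2\pi\ii\,\theta_e\phi_{e,\beta_e}).
\]
Taking expectations in~\eqref{one} and applying Fourier inversion to $\psi$, we obtain
\begin{equation}\label{start}
1\le\sum_{\alpha\in\mathbf A}\int|\widehat\psi(\theta)|\ \E_\beta\bigl|\E_\phi[h_{\beta,\alpha}\,\chi_{\theta,\beta}]\bigr|\,d\theta,
\end{equation}
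where $d\theta$ is the uniform probability measure on $(\R/\Z)^{\mathbf V}$.

We bound the inner expectations in terms of $\rho$. Let $\gamma(t)$ be the modulus of $\E\exp(2\pi\ii\,t\phi_{e,1})$, and let $\kappa(t)=1/(1+M|t|)$. Summing a geometric series gives
\[
\gamma(t)\le\min\{1,1/(2M|t|)\}^3\le8\kappa(t)^3.
\]
Also, $K^{-1/2}=M^{-3}\le\kappa(t)^3$. Hence
\begin{equation}\label{kappa}
\bigl(1/K+\gamma(t)^2\bigr)^{1/2}\le9\kappa(t)^3.
\end{equation}

Fix $\theta$ and work in the complex space $L^2$ of functions of $\phi$. The Gram matrix of the functions $\chi_{\theta,\beta}$, as $\beta$ varies, is a Kronecker product over the edges. The factor for $e$ is the $K\times K$ matrix with diagonal entries $1$ and off-diagonal entries $\gamma(\theta_e)^2$. The largest eigenvalue of the Gram matrix is thus $\prod_e(1+(K-1)\gamma(\theta_e)^2)$. It follows that every unit vector $g\in L^2$ satisfies
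\[
\E_\beta|\langle g,\chi_{\theta,\beta}\rangle|^2\le\prod_e\bigl(1/K+\gamma(\theta_e)^2\bigr).
\]
Let $\operatorname{pr}$ be the orthogonal projection onto the span of the rows of $h$. Summing over an orthonormal basis of this span, we obtain
\[
\E_\beta\|\operatorname{pr}\chi_{\theta,\beta}\|^2\le\rho\prod_e\bigl(1/K+\gamma(\theta_e)^2\bigr).
\]
Each $h_{\beta,\alpha}$ is real, lies in this span, and has norm at most $18Mk$. By the Cauchy--Schwarz inequality and~\eqref{kappa},
\begin{equation}\label{inner}
\E_\beta\bigl|\E_\phi[h_{\beta,\alpha}\,\chi_{\theta,\beta}]\bigr|\le18Mk\sqrt\rho\ 9^{6k}\prod_e\kappa(\theta_e)^3.
\end{equation}

We use one of the three factors $\prod_e\kappa(\theta_e)$ to control $\widehat\psi$. Since $1+Mt\ge M^t$ for $0\le t\le1$, this factor is at most $\exp(-D(\theta)\ln M)$. Lemma~\ref{witness} and the inequality $x^k/k!\le\exp(x)$, $x\ge0$, give
\begin{equation}\label{gain}
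|\widehat\psi(\theta)|\prod_e\kappa(\theta_e)\le4\left(\frac{8\pi}{\eta\ln M}\right)^k.
\end{equation}
We integrate the other two factors. The differences $\theta_e$ on the $4k-1$ edges of a spanning tree are independent and uniform on $\R/\Z$. Since $\kappa\le1$ and $\int_{\R/\Z}\kappa(t)^2\,dt\le2/M$,
\begin{equation}\label{tree}
\int\prod_e\kappa(\theta_e)^2\,d\theta\le(2/M)^{4k-1}.
\end{equation}
Finally, $|\mathbf A|\le(19M)^{4k-1}$, because the entries of each $\alpha\in\mathbf A$ sum to zero. Substituting \eqref{inner}--\eqref{tree} into~\eqref{start} yields
\[
1\le72Mk\sqrt\rho\ 38^{4k-1}\,9^{6k}\left(\frac{8\pi}{\eta\ln M}\right)^k\le2Mk\sqrt\rho\left(\frac{C}{\ln M}\right)^k,
\]
where $C=38^4\,9^6\,8\pi/\eta$ depends on neither $k$ nor $M$. The assertion follows for any integer $M$ with $\ln M\ge2C$.
\end{proof}

We can now prove our main result.

\begin{proposition}\label{main}
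There are constants $\varepsilon>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a polytope $P$ in standard form such that every finiteness preserving semidefinite relaxation of $S=P\times\R^4_+\subseteq\R^n$ has size at least $2^{\varepsilon n}$.
\end{proposition}

\begin{proof}
Fix $M$ as in Proposition~\ref{rank}. Let $k$ be the largest integer such that $P_k$ has at most $n-4$ variables. Then $k=\Omega(n)$. Obtain $P\subseteq\R^{n-4}$ from $P_k$ by appending variables that are constrained to be zero. By Propositions~\ref{interp} and~\ref{rank}, the size $N$ of any finiteness preserving semidefinite relaxation of $P\times\R^4_+$ satisfies $N\ge2^{k-1}/(Mk)$.
\end{proof}

The proof uses only the objective functions~\eqref{hard}. Each of them has a Hessian of rank at most seven and is convex along the linear span of the recession cone. Every semidefinite relaxation of $S$ of size less than $2^{\varepsilon n}$ is unbounded for at least one of these functions.

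\section{Concluding Remarks}\label{conc}

The dimension of the recession cone determines the worst-case size of a semidefinite relaxation that is finite on all finite instances of (QP). This size is polynomial for $r\le3$ and $2^{\Theta(n)}$ for $r=4$, and no size suffices for $r\ge5$. In terms of the number of variables, the threshold $n=5$ of~\cite{Y20} drops to $n=4$ for the doubly nonnegative relaxation. For semidefinite relaxations in general it is exactly five, since $r\le n$ and $r=5$ for $S=\R^5_+$.

The constant $\varepsilon$ in Proposition~\ref{main} is very small, and we have not tried to improve it. The polytope in that result was designed for the proof, and we do not know whether $P\times\R^4_+$ has a finiteness preserving relaxation of polynomial size when $P$ is, for instance, a cube. It would also be of interest to know whether Proposition~\ref{interp} has a converse, that is, whether interpolants with small positive semidefinite factorizations suffice to build a small relaxation.

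\begin{thebibliography}{99}

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9:241--244, 1988.

\bibitem{Burer09} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120:479--495, 2009.

\bibitem{Dia62} P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{Eaves71} B.~C. Eaves. On quadratic programming. \emph{Management Sci.}, 17:698--711, 1971.

\bibitem{GPT13} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{HN63} M.~Hall and M.~Newman. Copositive and completely positive quadratic forms. \emph{Proc. Cambridge Philos. Soc.}, 59:329--339, 1963.

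\bibitem{KKT16} S.~Kim, M.~Kojima, and K.-C. Toh. A Lagrangian--DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems. \emph{Math. Program.}, 156:161--187, 2016.

\bibitem{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{LRS15} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. 47th ACM Symposium on Theory of Computing}, pages 567--576, 2015.

\bibitem{OAI26} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{QY23} Y.~Qiu and E.~A. Y{\i}ld{\i}r{\i}m. Polyhedral properties of RLT relaxations of nonconvex quadratic programs and their implications on exact relaxations. arXiv:2303.15073, 2023.

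\bibitem{Sch18} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{She11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40:1969--2000, 2011.

\bibitem{Urq87} A.~Urquhart. Hard examples for resolution. \emph{J. ACM}, 34:209--219, 1987.

\bibitem{Y20} E.~A. Y{\i}ld{\i}r{\i}m. An alternative perspective on copositive and convex relaxations of nonconvex quadratic programs. arXiv:2006.00301, version of May 2020.

\bibitem{Y25} E.~A. Y{\i}ld{\i}r{\i}m. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892, 2025.

\end{thebibliography}

\end{document}
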